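\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage{enumitem,microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}

\title{A Simpler Hardness Proof for Two-Round\\ Loop-Free Updates of Routing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When routers move asynchronously from one routing tree to another, old
and new rules can combine into a loop. Foerster proved that it is
NP-complete to decide whether two update rounds can avoid all such loops,
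even if a safe three-round schedule is part of the input. We give a simpler
reduction from satisfiability, with three kinds of routers and two types of
cycles. The old tree consists of one path per literal. A single cycle
excludes opposite literals, so no variable gadget is needed. The new tree
has height three, and its levels form the three-round schedule. This height
is the least possible for a hardness proof, since at height two the levels
form a safe two-round schedule.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network forwards packets to one destination along a tree, and a
controller wants to install a different tree. It divides the routers into
rounds but has no control over the order of the updates inside a round.
The schedule is \emph{strongly loop-free}, or \emph{safe}, if no such order
ever produces a cycle of forwarding rules.

Deciding whether three safe rounds exist is NP-complete, both for pairs of
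paths~\cite{FoersterLMS18,LudwigMS15} and for pairs of
trees~\cite{FoersterLMS18,FoersterW16}. Two rounds can be decided in
polynomial time for paths. The two-round question for trees was left open
in~\cite[Section~VI]{FoersterLMS18} and recently settled by Foerster.

\begin{theorem}[{Foerster~\cite[Theorem~1.1]{Foerster26}}]\label{thm:main}
Both problems below are NP-complete.
\begin{enumerate}[label=(\alph*)]
\item The input is a finite set of routers, a destination, and two
successor tables. Do the tables describe spanning routing trees toward the
destination that have a safe schedule with at most two rounds?
\item The input also contains a candidate three-round schedule. Is the
answer to~(a) yes, and is the candidate valid and safe? Here valid means
that its three rounds, some possibly empty, partition the non-destination
routers.
\end{enumerate}
Problem~(b) stays NP-hard under the promise that both tables describe such
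trees and that the candidate is valid and safe.
\end{theorem}

We give a simpler proof of the whole theorem. The only outside result it
uses is the NP-hardness of satisfiability. As in~\cite{Foerster26}, the
constructed instance has optimum two for a satisfiable formula and optimum
three for an unsatisfiable one.

Foerster's proof is the only earlier one we know. It places all clauses on
one old path and keeps the selected literals consistent by means of a
four-router gadget per variable. We give each \emph{literal} its own old
path, and let each of its occurrences point, in the new tree, to the start
of the opposite path. Two contradictory selections then close a cycle by
themselves. This removes the variable gadget, its cycle constraint, and its
case analysis in both rounds. It also lowers the height of the new tree
from four to three, so the three-round schedule is just the standard update
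by levels.

Several ingredients come from~\cite{Foerster26}: the acyclicity test for a
round, the selection of an occurrence by updating a router early, and the
use of one ring per clause, with movement between rings in one direction
only. Threading the occurrences of a literal on a path is a classical
device, used by Even, Itai, and Shamir~\cite{EvenIS76} for multicommodity
flow.

Section~\ref{sec:model} fixes the model and proves the safety test.
Section~\ref{sec:proof} contains the reduction.
Section~\ref{sec:consequences} draws consequences for approximation,
height, and degree, and compares the two proofs.

\section{Model and Safety Test}\label{sec:model}

We use the model of~\cite{Foerster26,FoersterW16}.

\paragraph{Forwarding states.}
The routers form a finite set $V$ with a destination $d$. Every router
other than $d$ has one \emph{old} and one \emph{new} outgoing edge, which
may coincide; $d$ has none. The old edges form a spanning tree directed
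toward $d$, and so do the new edges. The \emph{height} of such a tree is
the largest number of edges on a path to $d$. In the state $F(Z)$, the
routers in $Z\subseteq V\setminus\{d\}$ use their new edges and the others
use their old edges.

\paragraph{Asynchronous rounds.}
A schedule is a partition $(Q_1,\dots,Q_k)$ of $V\setminus\{d\}$ into
possibly empty rounds. The states of round $j$ are the graphs
$F(Q_1\cup\dots\cup Q_{j-1}\cup T)$ with $T\subseteq Q_j$. The schedule is
safe if all states of all rounds are acyclic. Let $G_j$ be the graph on $V$
with the new edges of $Q_1\cup\dots\cup Q_j$ and the old edges of
$Q_j\cup\dots\cup Q_k$.

\begin{lemma}[{Union criterion, cf.~\cite[Lemma~2.1]{Foerster26}}]
\label{lem:union}
A schedule is safe exactly when all of $G_1,\dots,G_k$ are acyclic.
\end{lemma}
\begin{proof}
The graph $G_j$ contains each state of round $j$. In the other direction,
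given a simple cycle of $G_j$, let $T$ consist of the routers of $Q_j$ that
the cycle leaves by their new edge. The state belonging to $T$ contains the
cycle.
\end{proof}

\paragraph{Two rounds.}
For $k=2$, call the routers of $Q_1$ \emph{early} and those of $Q_2$
\emph{late}. Then
\begin{align*}
 G_1&=\text{all old edges, together with the new edges of early routers},\\
 G_2&=\text{all new edges, together with the old edges of late routers}.
\end{align*}

\section{NP-Completeness of Two Rounds}\label{sec:proof}

We reduce from satisfiability of formulas in conjunctive normal form, which
is NP-complete~\cite{Karp72}. Let $\varphi=C_1\land\dots\land C_m$, where
$m\ge1$ and every clause $C_i$ is a nonempty \emph{set} of literals. This
loses no generality: replace a formula without clauses by $(x)$, and a
malformed input or a formula with an empty clause by $(x)\land(\neg x)$.

\subsection{Proof Overview}

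Every occurrence of a literal gets a \emph{choice} router, and the
occurrence counts as selected if that router is early. A cycle in $G_1$
forbids selecting two opposite literals. A cycle in $G_2$ forbids selecting
nothing from a clause. Together these conditions say that $\varphi$ is
satisfiable.

\subsection{Construction of the Trees}

Besides $d$, there is a \emph{head} $h_\ell$ for each of the two literals
$\ell$ of each variable. For each clause $C_i$ and each $\ell\in C_i$,
there are a \emph{choice} $a_{i,\ell}$ and a \emph{link} $b_{i,\ell}$.
Figure~\ref{fig:example} shows an example.

\paragraph{Old rules.}
If $\ell$ occurs in the clauses with indices $i_1<\dots<i_r$, its
\emph{lane} is the old path
\[
 h_\ell\to a_{i_1,\ell}\to b_{i_1,\ell}\to\dots\to
 a_{i_r,\ell}\to b_{i_r,\ell}\to d .
\]
For $r=0$ this is the edge $h_\ell\to d$.

\paragraph{New rules.}
Order the literals of each clause $C_i$ cyclically, and let
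$\sigma_i(\ell)$ be the literal after $\ell$. The new edges are
\[
 b_{i,\ell}\to a_{i,\sigma_i(\ell)},\qquad
 a_{i,\ell}\to h_{\neg\ell},\qquad
 h_\ell\to d .
\]

\paragraph{Trees and rings.}
The lanes cover all routers and meet only in $d$, so the old edges form a
spanning tree. The new edges form a spanning tree with the heads at depth
one, the choices at depth two, and the links at depth three. For each $i$,
the edges
\[
 a_{i,\ell}\xrightarrow{\rm old}b_{i,\ell}
 \xrightarrow{\rm new}a_{i,\sigma_i(\ell)}\qquad(\ell\in C_i)
\]
form one simple cycle, the \emph{ring} of $C_i$. Different rings share no
router.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[
  rt/.style={draw,rounded corners=2pt,minimum width=10mm,
    minimum height=6mm,inner sep=1pt,font=\small},
  early/.style={rt,fill=teal!18},
  olde/.style={-{Stealth[length=1.8mm]},line width=.8pt,blue!55!black},
  newe/.style={-{Stealth[length=1.8mm]},line width=.8pt,
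    orange!75!black,dashed}]
  \node[font=\small] at (3.6,.5) {$C_1=\{x,y\}$};
  \node[font=\small] at (8.2,.5) {$C_2=\{x,\neg y\}$};
  \node[early] (hnx) at (0,0) {$h_{\neg x}$};
  \node[early] (hx) at (0,-1.6) {$h_x$};
  \node[early] (hy) at (0,-3.2) {$h_y$};
  \node[early] (hny) at (0,-4.8) {$h_{\neg y}$};
  \node[early] (a1x) at (2.6,-1.6) {$a_{1,x}$};
  \node[rt] (b1x) at (4.6,-1.6) {$b_{1,x}$};
  \node[early] (a2x) at (7.2,-1.6) {$a_{2,x}$};
  \node[rt] (b2x) at (9.2,-1.6) {$b_{2,x}$};
  \node[early] (a1y) at (2.6,-3.2) {$a_{1,y}$};
  \node[rt] (b1y) at (4.6,-3.2) {$b_{1,y}$};
  \node[rt] (a2n) at (7.2,-4.8) {$a_{2,\neg y}$};
  \node[rt] (b2n) at (9.2,-4.8) {$b_{2,\neg y}$};
  \node[draw,circle,double,font=\small] (d) at (12,-2.4) {$d$};
  \draw[olde] (hnx)--(10.4,0)--(d);
  \draw[olde] (b2x)--(10.4,-1.6)--(d);
  \draw[olde] (b1y)--(10.4,-3.2)--(d);
  \draw[olde] (b2n)--(10.4,-4.8)--(d);
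  \foreach \p/\q in {hx/a1x,a1x/b1x,b1x/a2x,a2x/b2x,hy/a1y,a1y/b1y,hny/a2n,a2n/b2n}
    \draw[olde] (\p)--(\q);
  \foreach \p/\q in {b1x/a1y,b1y/a1x,b2x/a2n,b2n/a2x,a1x/hnx,a2x/hnx,a1y/hny,a2n/hy}
    \draw[newe] (\p)--(\q);
\end{tikzpicture}
\caption{The instance for $(x\lor y)\land(x\lor\neg y)$. Rows are lanes
and columns are rings. Old edges are solid and new edges are dashed; only
the new edges from the heads to $d$ are not drawn. The shaded routers are
early when $x$ and $y$ are both true.}
\label{fig:example}
\end{figure}

\subsection{From a Safe Schedule to an Assignment}\label{sec:sound}

Take any safe two-round schedule. By Lemma~\ref{lem:union}, its graphs
$G_1$ and $G_2$ are acyclic.
\begin{enumerate}
\item \textbf{Opposite literals do not both have early choices.}
If $a_{i,\ell}$ and $a_{j,\neg\ell}$ were early, $G_1$ would contain the
cycle
\[
 h_\ell\xrightarrow{\rm lane}a_{i,\ell}\xrightarrow{\rm new}
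 h_{\neg\ell}\xrightarrow{\rm lane}a_{j,\neg\ell}
 \xrightarrow{\rm new}h_\ell .
\]
\item \textbf{No clause has only late choices.}
Otherwise $G_2$ would contain the ring of that clause.
\end{enumerate}
By the first property, some assignment makes all literals with an early
choice true. By the second, this assignment satisfies $\varphi$.

\subsection{From an Assignment to a Safe Schedule}\label{sec:complete}

Given a satisfying assignment, make all heads and all choices of true
literals early, and make every other router late. We show that $G_1$ and
$G_2$ are acyclic.

\paragraph{Round 1.}
Every new edge of $G_1$ ends in $d$ or in the lane of a false literal, and
no edge of $G_1$ leaves such a lane except to $d$. The new edges that do
not end in $d$ start in lanes of true literals. Hence no new edge lies on a
cycle, and the old edges alone form a tree.

\paragraph{Round 2.}
In $G_2$ the heads point only to $d$, so a cycle can visit only choices and
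links. An edge between two such routers is either a ring edge, which keeps
the clause index, or the old edge of a link, which increases it. A cycle
must therefore be a whole ring. But each clause contains a true literal,
and the old edge of its choice is missing from $G_2$.

\subsection{Three Rounds Always Suffice for These Trees}\label{sec:three}

We update the new tree level by level. Letting each router wait for its new
successor is a standard way to avoid loops; see~\cite{FrancoisB07}
and~\cite[Section~II-A]{FoersterSV19}. So let $Q_j$ be the set of routers
at depth $j$ in the new tree. Every new edge of $G_j$ ends at depth less
than $j$, where no router has an old edge in $G_j$. A cycle of $G_j$ would
thus be entirely old or entirely new, which is impossible. In our instance
this gives the safe schedule
\[
 (\text{heads},\ \text{choices},\ \text{links}).
\]
One round is not enough, because its graph contains the ring of $C_1$.
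By Sections~\ref{sec:sound} and~\ref{sec:complete}, the optimum is two if
$\varphi$ is satisfiable and three if it is not.

The instance has linearly many routers, and the trees and the three-round
schedule can be written down in polynomial time. This proves all hardness
claims of Theorem~\ref{thm:main}. Both problems belong to NP, with the set
of early routers as a certificate: checking the two trees and the validity
of a schedule takes polynomial time, and so does checking safety, by
Lemma~\ref{lem:union}. The theorem follows.\qed

\section{Consequences and Related Work}\label{sec:consequences}

\paragraph{Approximation.}
The gap between two and three also recovers Foerster's approximation bound.

\begin{corollary}[{\cite[Corollary~4.1]{Foerster26}}]
If $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm always finds a
safe schedule whose length is within a factor $c<3/2$ of the optimum. This
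holds even if the algorithm is given a safe three-round schedule.
\end{corollary}
\begin{proof}
On our instances, such an algorithm would use fewer than three rounds
exactly when $\varphi$ is satisfiable.
\end{proof}

\paragraph{Height and degree.}
In~\cite{Foerster26}, neither the height of the old tree nor the degrees
are bounded. Our reduction gives either bound with little extra work.

\begin{corollary}\label{cor:restricted}
The hardness claims of Theorem~\ref{thm:main} hold under each of the
following restrictions separately.
\begin{enumerate}[label=(\roman*)]
\item The new tree has height three, the old tree has height at most five,
and every router other than $d$ changes its rule.
\item In the union of the two trees, every router has at most two incoming
and two outgoing edges. Here some routers may keep their rule.
\end{enumerate}
\end{corollary}
\begin{proof}
First split the variables as in Tovey~\cite{Tovey84}. Replace the $r$
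occurrences of a variable $x$ by fresh variables $x_1,\dots,x_r$, keeping
their signs, and add the clauses $\{\neg x_j,x_{j+1}\}$ with indices modulo
$r$. These clauses say that the copies are equal, so satisfiability is
unchanged. Every literal now occurs in one or two clauses. Each lane
therefore has three or five edges, and no router has the same old and new
successor. This proves~(i).

In the same instance, a link has one incoming edge, a choice has two, and a
head has at most two. To deal with $d$, add to both trees one common path
of fresh routers ending in $d$, and redirect each edge that previously
entered $d$ to its own fresh router. No cycle passes through a fresh
router, so safety is unaffected whichever rounds these routers get. This
proves~(ii).
\end{proof}

The height three in~(i) cannot be lowered. The level argument of
Section~\ref{sec:three} applies to any pair of trees, so two rounds always
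suffice when the new tree has height at most two.

\paragraph{Comparison with the original reduction.}
Table~\ref{tab:compare} lists the differences. The gain lies in the number
of objects to define and cases to check. Both instances have linear size,
and ours is not smaller in general.

\begin{table}[htbp]
\centering
\small
\caption{The two reductions. The last row refers to a formula with $n$
variables and $m$ clauses of three literals each.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
 & Foerster~\cite{Foerster26} & This paper\\
\midrule
Kinds of routers besides $d$ & five & three\\
Cycle constraints & three & two\\
Opposite literals excluded by & three implications through a gadget
 & one cycle\\
Safety of round 2 & four gadget routers traced, then rings & rings\\
Three-round schedule & specific to the construction, one argument per round
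 & levels of the new tree\\
Height of the new tree & four & three\\
Number of routers & $4n+4m+2$ & $2n+6m+1$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Limitations.}
Like the original result, ours concerns strong loop freedom with one
prescribed replacement per router. For relaxed loop freedom and other
update models, see~\cite[Section~4]{Foerster26} and~\cite{FoersterSV19}.
We do not claim that the height five in Corollary~\ref{cor:restricted} is
optimal. The original proof comes with machine-checked versions, whereas
the present one has not been formalized.

\end{document}
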